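# Generic Convergence and Scale Divergence of Multiplicative Updates for Adaptive Regularized Tri-Factor Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deconvolution method ARTdeConv estimates cell-type proportions by applying multiplicative updates to a regularized tri-factor non-negative matrix factorization. Its convergence theorem asserts that the iterates tend to a stationary point. We show that this fails on an open set of data and initial values, because the diagonal factor escapes to infinity. We then give a replacement theory for the unmodified algorithm, under the original initial conditions. For all data, the objective values converge at rate $O(1/t)$. For data outside a proper algebraic set, the signature, proportion and fitted matrices converge at a polynomial rate from every admissible start. If the limiting proportion matrix has full rank and no component vanishes, the limit is a Karush–Kuhn–Tucker point of the problem without the ridge penalty, with initial zeros held fixed. In that case the scale of each unreferenced cell type grows like $\sqrt t$ and the objective gap decays like $1/t$, both with explicit constants. An example in which the proportion matrix does not converge shows that the exceptional set of data cannot be removed.

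Keywords: Cell-type deconvolution, Convergence analysis, Łojasiewicz inequality, Multiplicative update algorithm, Non-coercive optimization

## 1. Introduction

A bulk tissue sample mixes several cell types, and reference expression is often available for only some of them. Liu et al. (2023) introduced ARTdeConv for this situation. It writes the bulk matrix as a product of a signature matrix, a diagonal matrix of mRNA amounts and a proportion matrix. The factors are fitted by a multiplicative update (MU) algorithm of the kind that Lee and Seung (2000) designed for non-negative matrix factorization (NMF). Theorem 1 of Liu et al. (2023) states that the iterates converge to a stationary point of the objective.

Guarantees for MU algorithms commonly rely on a safeguard or on compactness. Lin (2007) modifies the updates, while Hood and Schein (2026) and Leplat (2026) keep all entries above a positive constant. Zhao and Tan (2018) study convergence to the set of stationary points for regularized bi-factor models. Arguments based on the Łojasiewicz inequality yield a single limit (Attouch et al., 2013), and Chen and So (2026) have extended them to entropic multiplicative steps that approach the boundary, but these results assume bounded iterates. Do et al. (2026) allow unbounded trajectories. They prove convergence of the direction of a continuous gradient flow, which does not control bounded coordinates when other coordinates diverge.

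ARTdeConv lacks compactness. The signatures of unreferenced cell types carry a ridge penalty and their mRNA amounts carry none, so shrinking the former while inflating the latter lowers the objective. Such partially regularized factorizations are known to be ill-posed (Marmin et al., 2023; Cohen and Leplat, 2024, Proposition 1). That observation concerns the optimization problem. It leaves open whether the computed proportions settle down, and what their limit would mean.

In this article, we address these questions without changing the algorithm. We disprove the stationary-point claim, prove an $O(1/t)$ rate for the objective on all data, and prove convergence of the whole sequence of signatures, proportions and fits on generic data. At limits satisfying a regularity condition, we obtain the Karush–Kuhn–Tucker (KKT) conditions of a reduced problem and the exact speed of escape. We also construct non-generic data on which the proportion matrix has no limit. We know of no earlier result that implies these convergence statements.

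Section 2 recalls the model and the algorithm. Section 3 states the convergence results, Section 4 presents the example, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Model

### 2.1. Notation

There are $m$ genes, $n$ samples and $K\le\min(m,n)$ cell types. The first $K_0<K$ types have reference signatures $c_1,\dots,c_{K_0}\in\mathbb R_+^m$. The others form the set $\mathcal U=\{K_0+1,\dots,K\}$, and we put $c_k=0$ for $k\in\mathcal U$. The *data* are the bulk matrix $Y\in\mathbb R_+^{m\times n}$ and the reference signatures.

The unknowns are $\Theta\in\mathbb R_+^{m\times K}$ with columns $\theta_k$, a vector $s\in\mathbb R_{++}^K$, and $P\in\mathbb R_+^{K\times n}$ with rows $p_k^\top$. We write
$$g_k=s_k\theta_k,\qquad G=\Theta\,\mathrm{diag}(s),\qquad X_k=g_kp_k^\top,\qquad \hat Y=GP=\sum_kX_k,\qquad R=Y-\hat Y .$$
Norms and inner products are Euclidean or Frobenius, $\odot$ is the entrywise product, and $\mathbf 1$ is a vector of ones. Superscripts count iterations, and $\Delta u^t=u^{t+1}-u^t$. Positive constants $C,c$ may depend on the run but not on $t$. Finally,
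$$E_r(Y)=\tfrac12\min\{\|Y-Z\|^2:\operatorname{rank}Z\le r\}.$$

### 2.2. Tri-factor Model

After multiplication by $mn$, the ARTdeConv objective is
$$F(\Theta,s,P)=\frac12\|R\|^2+\frac12\sum_{k=1}^Ka_k\|\theta_k-c_k\|^2+\frac12\sum_{k=1}^Kb_k\|p_k-\mu_k\mathbf 1\|^2. \tag{1}$$
Here $\mu_k>0$ is the reference proportion of type $k$. In terms of the positive tuning parameters $\alpha_1,\alpha_2,\beta$ and ranges $r_k$ of Liu et al. (2023), we have $a_k=mn\alpha_1$ for $k\le K_0$, $a_k=mn\alpha_2$ for $k\in\mathcal U$, and $b_k=mn\beta/r_k$.

Deleting the ridge penalty gives the *reduced objective*
$$\bar F=F-\frac12\sum_{k\in\mathcal U}a_k\|\theta_k\|^2. \tag{2}$$
It is a polynomial in the non-negative variables $\bar x=\big((\theta_k,s_k)_{k\le K_0},(g_k)_{k\in\mathcal U},P\big)$.

### 2.3. Multiplicative Update Algorithm

For each coordinate $x_i$ of $(\Theta,s,P)$, split the partial derivative as $\partial_iF=D_i-N_i$:

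| $x_i$ | $N_i$ | $D_i$ |
|---|---|---|
| $\theta_{jk}$ | $s_k(Yp_k)_j+a_kc_{jk}$ | $s_k(\hat Yp_k)_j+a_k\theta_{jk}$ |
| $p_{ki}$ | $(Y^\top g_k)_i+b_k\mu_k$ | $(\hat Y^\top g_k)_i+b_kp_{ki}$ |
| $s_k$ | $\theta_k^\top Yp_k$ | $\theta_k^\top\hat Yp_k$ |

One iteration applies
$$x_i\leftarrow x_iN_i/D_i \tag{3}$$
to all of $\Theta$, then to all of $P$, and then to all of $s$, each time using the current values of the other blocks. This is Algorithm 1 of Liu et al. (2023), run without stopping.

Coordinates that start at zero remain zero. We call the others *free*, and we call $g_{jk}$ free when $\theta_{jk}$ is. A *KKT point of $\bar F$* is a point $\bar x\ge0$ such that
$$\partial_i\bar F(\bar x)\ge0\quad\text{and}\quad \bar x_i\,\partial_i\bar F(\bar x)=0\qquad\text{for every free coordinate } i.$$
For a strictly positive start, these are the usual KKT conditions on the whole orthant.

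## 3. Convergence Analysis

We work under the initial conditions of Liu et al. (2023). Their second assumption, that the data are bounded, is automatic for fixed data.

**Assumption 1** (Initial conditions). *We have $s^0>0$, $\Theta^0\ge0$, $P^0\ge0$, and $\theta_k^0=c_k$ for $k\le K_0$. For each $k$ there are indices $j_k,i_k$ such that $\theta^0_{j_kk}>0$, $p^0_{ki_k}>0$, and row $j_k$ and column $i_k$ of $Y$ are strictly positive.*

Under this assumption the objective values $F^t$ decrease to a limit $F^*$. Our first result shows why the original theorem must be replaced.

**Proposition 1** (Escape to infinity). *Under Assumption 1, if $F^{t_0}<E_{K_0}(Y)$ for some $t_0$, then $\max_{k\in\mathcal U}s_k^t\to\infty$. Moreover, $F$ has no stationary point with value below $E_{K_0}(Y)$. For all dimensions and parameters, the stronger condition*
$$F^{t_0}<\min\Big\{E_{K-1}(Y),\ \min_k\tfrac12nb_k\mu_k^2\Big\} \tag{4}$$
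*holds with $t_0=0$ on a non-empty open set of positive data and initial values.*

Thus Theorem 1 of Liu et al. (2023) is false as stated. The gap lies in their Proposition 4, where compactness of sublevel sets is deduced from growth in $s$ with the other factors fixed. The quantities of practical interest nevertheless converge for generic data.

**Theorem 1** (Convergence of the MU algorithm). *Let Assumption 1 hold.*

*(i) For all data, $\theta_k^t\to0$ for $k\in\mathcal U$, and there is $C$ such that, for all $T\ge1$,*
$$F^T-F^*\le\frac CT,\qquad \sum_{t=T}^{2T-1}\big(\|\Delta\Theta^t\|+\|\Delta P^t\|+\|\Delta\hat Y^t\|\big)\le C.$$

*(ii) Fix the dimensions, the parameters $a_k,b_k,\mu_k$, and the zero pattern of the reference signatures. There is a non-zero polynomial in the entries of $Y$ and the non-zero reference entries with the following property. Whenever it does not vanish at the data, every initialization satisfying Assumption 1 gives*
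$$\|\Theta^t-\Theta^*\|+\|P^t-P^*\|+\|\hat Y^t-\hat Y^*\|\le Ct^{-\gamma}$$
*for some $(\Theta^*,P^*,\hat Y^*)$ and some $C,\gamma>0$.*

We call the data in (ii) *generic*. The excluded set is closed, has measure zero, and does not depend on the initialization.

To identify the limit, we use a rank condition like the one under which Liu et al. (2023) study identifiability. If $(\Theta^t,P^t,\hat Y^t)$ converges and $\operatorname{rank}P^*=K$, then $G^t\to G^*=\hat Y^*P^{*\top}(P^*P^{*\top})^{-1}$.

**Definition 1** (Regular limit). *The limit is regular if $\operatorname{rank}P^*=K$ and there is no $k$ with $\theta_k^*=g_k^*=0$.*

The second requirement can often be checked from $P^*$ alone. If $g_k^*=0$, then (3) forces every free entry of $p_k^*$ to equal $\mu_k$.

**Theorem 2** (Stationarity and exact asymptotics). *Let Assumption 1 hold, and suppose that $(\Theta^t,P^t,\hat Y^t)$ converges to a regular limit. Put $\hat Y_0^*=\sum_{k\le K_0}X_k^*$.*

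*(i) For $k\le K_0$ we have $\theta_k^*\ne0$, and $s_k^t$ converges. The sequence $\bar x^t$ converges to a KKT point of $\bar F$. If $P^0$ has no zero column, neither has $P^*$, so the column-normalized proportions also converge.*

*(ii) For $k\in\mathcal U$,*
$$\lim_{t\to\infty}\frac{(s_k^t)^2}{t}=\frac{2a_k\|g_k^*\|^2}{\langle X_k^*,\hat Y^*+\hat Y_0^*\rangle}\in(0,\infty).$$

*(iii) The objective satisfies*
$$\lim_{t\to\infty}t\,(F^t-F^*)=\frac{\|\hat Y^*\|^2-\|\hat Y_0^*\|^2}{4}>0.$$

Regularity can also be certified from a single iterate.

**Corollary 1.** *If the data are generic, Assumption 1 holds, and (4) holds for some $t_0$, then the limit is regular and all conclusions of Theorem 2 apply. In particular, the order $1/t$ in Theorem 1(i) cannot be improved.*

The proof of Theorem 1 combines a gradient inequality in logarithmic coordinates, which needs no compactness, with Sard's theorem on a set that includes the limit points at infinity. Theorem 2 rests on a balance law between the $\Theta$-step and the $s$-step. This law turns the evolution of $\log s$ into a convex gradient system in the time variable $\log t$.

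## 4. A Non-convergent Example

Theorem 1(i) allows the iterates to travel a fixed distance each time $t$ doubles. For special data, this is enough to prevent convergence.

**Theorem 3** (Genericity cannot be dropped). *For $m=K=3$, $n=4$ and $K_0=2$, there are strictly positive data, positive parameters, and initial values satisfying Assumption 1 for which $P^t$ does not converge. The only initial zeros are $p^0_{14}$ and $p^0_{24}$. Non-convergence persists under small changes of $\theta_3^0$, $s^0$ and the positive entries of $P^0$.*

The two zeros declare the fourth sample to consist only of the unreferenced type. The data are invariant under a rotation acting simultaneously on the three genes and the first three samples. Let $J$ denote its generator. Theorem 2 and the symmetry force $g_3^\top J\hat Yp_3$ to vanish at a positive regular limit. We trap the iterates in a sublevel set where this quantity stays away from zero.

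## 5. Discussion

For generic data, these results justify treating the ARTdeConv proportions as a convergent sequence. At a regular limit they solve the first-order conditions of a problem in which $\alpha_2$ does not appear. The estimated mRNA amount of an unreferenced type should not be interpreted on its own, since it grows like $\sqrt{\alpha_2t}$. With the default value $\alpha_2=10^{-12}$, this growth can easily go unnoticed.

Several questions remain. We do not determine whether non-regular limits satisfy KKT conditions, and Theorem 2 does not assert optimality. The exponent $\gamma$ and the exceptional polynomial are not explicit. In particular, Theorem 1(ii) need not cover bulk matrices with exact zeros. We also do not know whether Theorem 3 holds with a strictly positive $P^0$.

# Supplementary Material

## A. The MU Steps

### A.1. Preliminary Facts

We use four standard facts. The first three are in Bochnak et al. (1998), and the last is due to Łojasiewicz (1963).

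**(S1)** A semialgebraic family of non-empty sets has a semialgebraic selection. A positive semialgebraic function $\varphi$ on $(0,1)$ has a convergent Puiseux expansion at $0$. Hence $\varphi(u)\sim cu^q$ and $u\varphi'(u)/\varphi(u)\to q$ as $u\to0$, for some rational $q$.

**(S2)** A semialgebraic set has finitely many connected components and is a finite disjoint union of smooth semialgebraic manifolds. The critical values of a polynomial map from such a manifold to $\mathbb R^N$ lie in the zero set of a non-zero polynomial.

**(S3)** Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\varphi=0$ wherever $\psi=0$. Then $|\varphi|\le C|\psi|^q$ for some $C,q>0$.

**(S4)** For a polynomial $\varphi$ and a point $u^*$, there is $q>1$ such that $|\varphi(u)-\varphi(u^*)|\le C\|\nabla\varphi(u)\|^q$ near $u^*$.

### A.2. Descent of The Update Steps

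By Assumption 1 and induction, $N_i>0$ and $D_i>0$ for every free coordinate at every step. Free coordinates therefore stay positive. At the moment when a free coordinate is updated, put
$$\delta_i=N_i/D_i-1,\qquad \omega_i=x_iD_i,\qquad\text{so that}\quad \omega_i\delta_i=-x_i\partial_iF .$$

We track the *lifted point* $z=(\Theta,P,X_1,\dots,X_K)$. The objective, the weights $\omega_i$ and the quantities $x_i\partial_iF$ are all polynomials in $z$. The last of these form a vector $\Gamma(z)$ with entries
$$\begin{aligned}
\Gamma^\theta_{jk}&=-\textstyle\sum_i(X_k\odot R)_{ji}+a_k\theta_{jk}(\theta_{jk}-c_{jk}),\\
\Gamma^p_{ki}&=-\textstyle\sum_j(X_k\odot R)_{ji}+b_kp_{ki}(p_{ki}-\mu_k),\\
\Gamma^s_k&=-\langle X_k,R\rangle .
\end{aligned}$$
We also define
$$\lambda_k=a_k\langle\theta_k,\theta_k-c_k\rangle=\sum_j\Gamma^\theta_{jk}-\Gamma_k^s. \tag{S.1}$$

**Lemma 1.** *No block update increases $F$, and the lifted points are bounded, including those between block updates. Let $\sigma_t=(F^t-F^{t+1})^{1/2}$. In iteration $t$, we have $\sum_i\omega_i\delta_i^2\le2\sigma_t^2$, and each block update moves $z$ by at most $C\sigma_t$. Moreover, $\|\Gamma(z^t)\|\le C\sigma_t$ and $|\lambda_k^t|\le C\sigma_t$.*

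*Proof.* The first step is the majorization of Lee and Seung (2000). In the free coordinates $x$ of one block, $F$ is quadratic. Its Hessian $A$ is symmetric and entrywise non-negative, and $Ax=D$. Since $2\delta_i\delta_l\le\delta_i^2+\delta_l^2$, the block update decreases $F$ by
$$\sum_i\omega_i\delta_i^2-\frac12\sum_{i,l}A_{il}x_ix_l\delta_i\delta_l\ge\frac12\sum_i\omega_i\delta_i^2 .$$
The inequality $F\le F^0$ bounds $\Theta$, $P$ and $\hat Y$. As $0\le X_k\le\hat Y$, it bounds $z$.

Updating $\theta_{jk}$ multiplies that entry and row $j$ of $X_k$ by $1+\delta_{jk}$. The corresponding weight satisfies $\omega_{jk}\ge\sum_i(X_k)_{ji}^2+a_k\theta_{jk}^2$. Likewise, the weight of $p_{ki}$ is at least $\sum_j(X_k)_{ji}^2+b_kp_{ki}^2$, and that of $s_k$ is at least $\|X_k\|^2$. This bounds each displacement by $C\sigma_t$.

Finally, the weights are bounded, so $|x_i\partial_iF|=\omega_i|\delta_i|\le C\sigma_t$ when $x_i$ is updated. The map $\Gamma$ is Lipschitz on bounded sets, so the same bound holds at $z^t$. Entries of $\Gamma(z^t)$ belonging to non-free coordinates are zero. □

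Since $\sigma_t\to0$ and $\lambda_k=a_k\|\theta_k\|^2$ for $k\in\mathcal U$, we obtain
$$\theta_k^t\to0\qquad(k\in\mathcal U). \tag{S.2}$$

## B. Proof of Proposition 1

Suppose that $\max_{k\in\mathcal U}s_k^t$ is bounded along a subsequence. By (S.2), $X_k^t\to0$ along it for every $k\in\mathcal U$. Some limit point of $\hat Y^t$ then has rank at most $K_0$, so $F^*\ge E_{K_0}(Y)$. This contradicts $F^{t_0}<E_{K_0}(Y)$.

At a stationary point of $F$ we have $\Gamma=0$. Then (S.1) gives $\theta_k=0$ for $k\in\mathcal U$, and again $F\ge E_{K_0}(Y)$.

For the last claim, choose positive matrices $\Theta^0,P^0$ of rank $K$, with $\theta_k^0$ small for $k\in\mathcal U$ and each $p_k^0$ close to $\mu_k\mathbf 1$. Set $c_k=\theta_k^0$ for $k\le K_0$, $s^0=L\mathbf 1$ and $Y=L\Theta^0P^0$. Then $F^0$ does not depend on $L$ and is smaller than $\min_knb_k\mu_k^2/2$. Meanwhile $E_{K-1}(Y)=L^2E_{K-1}(\Theta^0P^0)\to\infty$. Thus (4) holds for large $L$, and it persists nearby by continuity. □

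## C. Proof of Theorem 1

### C.1. Proof of Part (i)

The next lemma is a coordinatewise variant of the Bochnak–Łojasiewicz inequality. D'Acunto and Grandjean (2005) give a radial version at infinity.

**Lemma 2.** *Let $F$ be a polynomial and $F^*\in\mathbb R$. There is $u>0$ such that*
$$\|x\odot\nabla F(x)\|\ge u\,(F(x)-F^*)$$
*whenever $x>0$ and $0<F(x)-F^*<u$.*

*Proof.* Otherwise, (S1) gives a semialgebraic curve $x(u)>0$, $0<u<1$, such that $\varphi(u)=F(x(u))-F^*$ satisfies $0<\varphi(u)<u$ and $\|x\odot\nabla F\|<u\varphi(u)$. By (S1), each $ux_i'/x_i$ is bounded near $0$. Hence
$$u\varphi'(u)=\sum_i\frac{ux_i'}{x_i}\,x_i\partial_iF=O(u\varphi(u)).$$
The leading exponent of $\varphi$ is therefore $0$, which contradicts $\varphi(u)<u$. □

Apply Lemma 2 in the free coordinates, and let $e_t=F^t-F^*$. If some $e_t$ is zero, so are all later ones. Otherwise, Lemma 1 gives $e_t-e_{t+1}=\sigma_t^2\ge ce_t^2$ for large $t$, and so $1/e_{t+1}-1/e_t\ge c$. In both cases $e_t\le C/t$. By the Cauchy–Schwarz inequality,
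$$\sum_{t=T}^{2T-1}\sigma_t\le\sqrt{Te_T}\le C. \tag{S.3}$$
Together with Lemma 1 and (S.2), this proves (i).

### C.2. Proof of Part (ii)

Let $\mathcal Z$ be the set of points $z$ of the form
$$\theta_k=\tau_ku_k,\qquad p_k=\tau_k'u_k',\qquad X_k=\tau_k''u_ku_k'^\top. \tag{S.4}$$
Here the scalars are non-negative, $u_k$ and $u_k'$ are non-negative unit vectors, and $\operatorname{supp}u_k\subseteq\operatorname{supp}c_k$ for $k\le K_0$. The set $\mathcal Z$ is closed and semialgebraic, and it contains every $z^t$.

**Lemma 3.** *For data outside the zero set of a non-zero polynomial, $(\Theta,P,\hat Y)$ takes finitely many values on $\{z\in\mathcal Z:\Gamma(z)=0\}$.*

*Proof.* We first treat $\Theta$ and $R$ by a Sard argument, in the spirit of Drusvyatskiy et al. (2016). Let $y\in\mathbb R^N$ collect the entries of $Y$ and the non-zero reference entries. Let $w\ge0$ collect the parameters in (S.4), with the support restriction but without the normalization. Substituting (S.4) into the objective gives a polynomial $\Phi(y,w)$.

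For the parameters $u_{kj}$, $u'_{ki}$, $\tau_k''$, $\tau_k$ and $\tau_k'$, the entries of $w\odot\nabla_w\Phi$ are respectively
$$\Gamma^\theta_{jk},\qquad\Gamma^p_{ki},\qquad\Gamma^s_k,\qquad\sum_j\Gamma^\theta_{jk}-\Gamma_k^s,\qquad\sum_i\Gamma^p_{ki}-\Gamma^s_k .$$
So every zero of $\Gamma$ in $\mathcal Z$ comes from a point of
$$\Sigma=\{(y,w):w\ge0,\ w\odot\nabla_w\Phi=0\}.$$
Partition $\Sigma$ into finitely many smooth semialgebraic manifolds $S$, on each of which the zero pattern of $w$ is constant. For each $i$, either $w_i$ or $\partial\Phi/\partial w_i$ vanishes identically on $S$. Hence $d\Phi=\langle\nabla_y\Phi,dy\rangle$ on $S$.

By (S2), we may exclude the critical values of all the projections $S\to\mathbb R^N$. Near a point of $S$ above any remaining $y$, there are local coordinates $(y,\zeta)$ on $S$. In these coordinates $\Phi|_S$ is a function $\varphi(y)$ of $y$ alone, and $\nabla_y\Phi=\nabla\varphi(y)$. Thus $\nabla_y\Phi$ is locally constant on the fiber of $S$ over $y$, and by (S2) it takes finitely many values there.

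Now $\nabla_Y\Phi=R$ and $\partial\Phi/\partial c_{jk}=a_k(c_{jk}-\theta_{jk})$. So $R$ and $\theta_1,\dots,\theta_{K_0}$ take finitely many values. The other columns of $\Theta$ vanish by (S.1).

It remains to show that $R$ and $\theta_k$ leave finitely many choices for $p_k\ne0$. Write $X_k=gp_k^\top$, $I=\operatorname{supp}p_k$ and $I'=\operatorname{supp}g$. Let $p$ be the restriction of $p_k$ to $I$, and let $R'$ be the submatrix of $R$ on $I'\times I$. If $g=0$, then $\Gamma^p=0$ gives $p=\mu_k\mathbf 1$. Otherwise it gives
$$b_k(p-\mu_k\mathbf 1)=R'^\top g_{I'}. \tag{S.5}$$

If $\theta_k=0$, then $\Gamma^\theta=0$ gives $R'p=0$. By (S.5), $p$ is the orthogonal projection of $\mu_k\mathbf 1$ onto $\ker R'$.

If $\theta_k\neq0$, then $g$ is a positive multiple of $\theta_k$. Put $e=(R^\top\theta_k)_I$. By (S.5), $p-\mu_k\mathbf 1$ is a multiple of $e$, and $\Gamma_k^s=0$ gives $p\perp e$. So $p$ is the projection of $\mu_k\mathbf 1$ onto $e^\perp$.

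In each case $p_k$ is determined by $R,\theta_k,I,I'$. □

Let $\mathcal F$ be the finite set in Lemma 3, and put $\pi(z)=(\Theta,P,\hat Y)$. Apply (S3) on the intersection of $\mathcal Z$ with a closed ball containing all $z^t$. For some $q>0$,
$$\operatorname{dist}(\pi(z^t),\mathcal F)\le C\|\Gamma(z^t)\|^q\le C\sigma_t^q\le Ct^{-q/2}.$$
The steps of $\pi(z^t)$ tend to zero, so the nearest point of $\mathcal F$ is eventually constant. This proves (ii). □

## D. Proof of Theorem 2

Let $\mathcal V=\{k:\theta_k^*=0\}$, so that $\mathcal U\subseteq\mathcal V$.

For $k\notin\mathcal V$, the ratio $s_k^t=\|g_k^t\|/\|\theta_k^t\|$ converges. The $s$-step changes $X_k$ by $\Delta s_k^t\,\theta_k^{t+1}(p_k^{t+1})^\top$, so Lemma 1 gives $\Delta s_k^t=O(\sigma_t)$.

For $k\in\mathcal V$, regularity gives $X_k^*\ne0$ and $v_k^t:=\log s_k^t\to\infty$. For $k,l\in\mathcal V$, define
$$d_k=\langle X_k^*,\hat Y^*\rangle>0,\qquad Q_{kl}=2d_k1_{\{k=l\}}-\langle X_k^*,X_l^*\rangle .$$

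### D.1. A Balance Law

Call a sequence $(e_t)$ *negligible* if
$$\max_{T\le T'\le2T}\Big|\sum_{t=T}^{T'-1}e_t\Big|\to0\qquad(T\to\infty).$$
We write $\approx$ for equality up to a negligible sequence. The increments of a convergent sequence are negligible. By (S.3), so is every sequence that is $o(\sigma_t)$. In particular, a convergent coefficient multiplying an $O(\sigma_t)$ term may be replaced by its limit. Splitting into dyadic blocks shows that the partial sums of a negligible sequence are $o(\log t)$.

**Lemma 4.** *For $k\in\mathcal V$, we have $(Q\,\Delta v^t)_k\approx\lambda_k^t$.*

*Proof.* Mark values just before the $s$-step with primes, and let $\delta_l$ be the relative change of $s_l$. The update gives $\langle X_k',R'\rangle=\langle X_k',\hat Y'\rangle\delta_k$. Therefore
$$\langle X_k^{t+1},R^{t+1}\rangle=(1+\delta_k)\Big(\langle X_k',\hat Y'\rangle\delta_k-\sum_{l=1}^K\langle X_k',X_l'\rangle\delta_l\Big).$$
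For $l\in\mathcal V$, the weight of $s_l$ tends to $d_l>0$. Thus $\delta_l=O(\sigma_t)$ and $\delta_l=\Delta v_l^t+o(\sigma_t)$. For $l\notin\mathcal V$, the $l$-th summand is a convergent coefficient times $\Delta s_l^t$, and is negligible. Since $\langle X_k^t,R^t\rangle$ converges, we get
$$\langle X_k^t,R^t\rangle\approx\langle X_k^{t+1},R^{t+1}\rangle\approx d_k\Delta v_k^t-\sum_{l\in\mathcal V}\langle X_k^*,X_l^*\rangle\Delta v_l^t. \tag{S.6}$$

In the $\Theta$-step, $\sum_j\omega_{jk}\delta_{jk}=\langle X_k^t,R^t\rangle-\lambda_k^t$. The weights tend to $g_{jk}^*(\hat Y^*p_k^*)_j$, and these limits sum to $d_k$. If $g_{jk}^*=0$, then $|\omega_{jk}\delta_{jk}|\le\sqrt{2\omega_{jk}}\,\sigma_t=o(\sigma_t)$. If $g_{jk}^*>0$, the limiting weight is positive, so $\delta_{jk}=O(\sigma_t)$ and
$$\delta_{jk}\approx\Delta\log\theta_{jk}^t=\Delta\log g_{jk}^t-\Delta v_k^t\approx-\Delta v_k^t. \tag{S.7}$$
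Hence $\langle X_k^t,R^t\rangle-\lambda_k^t\approx-d_k\Delta v_k^t$. Combining this with (S.6) proves the lemma. □

### D.2. Referenced Signatures Do Not Vanish

We show that $\mathcal V=\mathcal U$. Put $\Lambda_k^t=\sum_{u<t}\lambda_k^u$. By Lemma 4,
$$(Qv^t)_k=\Lambda_k^t+o(\log t). \tag{S.8}$$
Let $\bar v^t=\max_{l\in\mathcal V}v_l^t$. For large $t$ we have $v^t\ge0$. Since $\sum_{l\in\mathcal V}\langle X_k^*,X_l^*\rangle\le d_k$, it follows that
$$2d_kv_k^t-d_k\bar v^t\le(Qv^t)_k\le2d_kv_k^t. \tag{S.9}$$

For $k\in\mathcal U$, the upper bound gives
$$0\le\lambda_k^t=a_k\|g_k^t\|^2e^{-2v_k^t}\le t^{o(1)}e^{-\Lambda_k^t/d_k}.$$
As $\lambda_k^t$ is bounded, the increments of $e^{\Lambda_k^t/d_k}$ are at most $t^{o(1)}$. Thus $\Lambda_k^t\le(d_k+o(1))\log t$.

For $k\in\mathcal V\setminus\mathcal U$, the vector $\theta_k^t$ tends to zero and is supported in $\operatorname{supp}c_k$. So, for large $t$,
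$$\lambda_k^t\le-c\|\theta_k^t\|\le-c'e^{-v_k^t}. \tag{S.10}$$
In particular, $\Lambda_k^t$ is bounded above.

Applying (S.8) and the lower bound in (S.9) at an index attaining $\bar v^t$ now gives $\bar v^t\le(1+o(1))\log t$. Applying them again at any $k\in\mathcal V\setminus\mathcal U$ gives $v_k^t\le(\frac12+o(1))\log t$. Then (S.10) and Lemma 1 yield $\sigma_t\ge t^{-2/3}$ for all large $t$, contrary to (S.3). Hence $\mathcal V=\mathcal U$.

### D.3. Proof of Part (i)

We now know that $\bar x^t$ converges to a point $\bar x^*$. Each block update moves $\bar x$ by $O(\sigma_t)$, because $g_k=X_kp_k/\|p_k\|^2$ and $p_k^*\neq0$. We claim that
$$\|\sqrt{\bar x^t}\odot\nabla\bar F(\bar x^t)\|\le C\sigma_t. \tag{S.11}$$
Since $\nabla\bar F$ is locally Lipschitz, it suffices to bound each free entry at one of the intermediate points of iteration $t$.

For a coordinate shared by $\bar x$ and $(\Theta,s,P)$, we have $\partial_i\bar F=\partial_iF$, and $D_i$ is bounded. At its update, $x_i(\partial_iF)^2=D_i\omega_i\delta_i^2\le C\sigma_t^2$.

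For $g_{jk}$ with $k\in\mathcal U$, the multiplier in the $\Theta$-step is $N'/D'$, where
$$N'=(Yp_k)_j,\qquad D'=(\hat Yp_k)_j+a_kg_{jk}/s_k^2 .$$
Here $\omega_{jk}=g_{jk}D'$, so $g_{jk}(D'-N')^2=D'\omega_{jk}\delta_{jk}^2\le C\sigma_t^2$. Also $s_k^{-2}\le C\lambda_k\le C\sigma_t$, so $D'-N'=\partial\bar F/\partial g_{jk}+O(\sigma_t)$. This proves (S.11), and in the limit $\bar x^*\odot\nabla\bar F(\bar x^*)=0$.

The sign conditions follow from a standard argument for convergent multiplicative iterations (see Chi and Kolda, 2012). Suppose that $\partial_i\bar F(\bar x^*)<0$ for a free coordinate. Its numerator then has a larger limit than its denominator, so its multiplier eventually exceeds $1+c$. For $g_{jk}$, the additional multiplier from the $s$-step tends to $1$. The coordinate is positive, so it diverges, which is a contradiction.

Finally, suppose that column $i$ of $P^*$ is zero while some $p_{ki}$ is free. Then $\partial\bar F/\partial p_{ki}\le-b_k\mu_k<0$ at $\bar x^*$, which we have just excluded.

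### D.4. Proof of Part (ii)

The argument is a version of the asymptotic pseudotrajectory method (Benaïm, 1999), which we give in full. Let $\kappa=Q\mathbf 1$, so that $\kappa_k=\langle X_k^*,\hat Y^*+\hat Y_0^*\rangle>0$. The symmetric matrix $Q$ has non-positive off-diagonal entries and positive row sums, so it is positive definite. Write $\|w\|_Q^2=w^\top Qw$, and define
$$w^t=v^t-\tfrac12(\log t)\mathbf 1,\qquad \psi(w)=\frac12\sum_{k\in\mathcal U}\big(a_k\|g_k^*\|^2e^{-2w_k}+\kappa_kw_k\big).$$
The function $\psi$ is strictly convex. Its minimizer $w^*$ satisfies $e^{2w_k^*}=2a_k\|g_k^*\|^2/\kappa_k$. We must show that $\varrho_t=\|w^t-w^*\|_Q\to0$.

Since $a_k\|g_k^*\|^2e^{-2w_k^t}/t=(1+o(1))\lambda_k^t$, Lemmas 1 and 4 give
$$Q\Delta w^t=-t^{-1}\nabla\psi(w^t)+e_t,\qquad t^{-1}\|\nabla\psi(w^t)\|\le C(\sigma_t+t^{-1}), \tag{S.12}$$
with $(e_t)$ negligible.

For $T\le t\le2T$, set $\tilde w^t=w^t-Q^{-1}\sum_{u=T}^{t-1}e_u$. Then $\tilde w^t-w^t=o(1)$ uniformly as $T\to\infty$, and
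$$\Delta\|\tilde w^t-w^*\|_Q^2=-\frac2t\langle\nabla\psi(w^t),\tilde w^t-w^*\rangle+\frac1{t^2}\nabla\psi(w^t)^\top Q^{-1}\nabla\psi(w^t).$$
By (S.12) and (S.3), the last terms sum to $o(1)$ over the block. Replacing $\tilde w^t$ by $w^t$ in the inner products also costs $o(1)$ in total. Convexity then gives, uniformly for $T\le T'\le2T$,
$$\|\tilde w^{T'}-w^*\|_Q^2\le\varrho_T^2-\sum_{t=T}^{T'-1}\frac2t\big(\psi(w^t)-\psi(w^*)\big)+o(1). \tag{S.13}$$
In particular,
$$\varrho_{T'}\le\varrho_T+o(1)\qquad(T\le T'\le2T). \tag{S.14}$$

Fix $\eta>0$. By strict convexity, there is $c>0$ with $\psi(w)-\psi(w^*)\ge c\|w-w^*\|_Q$ whenever $\|w-w^*\|_Q\ge\eta$. Suppose that $T$ is large and $\varrho_{2T}\ge2\eta$. Applying (S.14) from each $t\in[T,2T]$ gives $\varrho_t\ge\varrho_{2T}/2$. The sum in (S.13) with $T'=2T$ is then at least $c\varrho_{2T}/2$. The left side is at least $\varrho_{2T}^2-o(1)\varrho_{2T}$. Hence, for every large $T$,
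$$\varrho_{2T}<2\eta\qquad\text{or}\qquad\varrho_{2T}^2\le\varrho_T^2-c\eta/2 .$$
Along powers of two, $\varrho$ therefore falls below $2\eta$ and stays there. By (S.14), $\limsup_t\varrho_t\le2\eta$. This proves (ii), and it also gives
$$t\lambda_k^t\to\kappa_k/2\qquad(k\in\mathcal U). \tag{S.15}$$

### D.5. Proof of Part (iii)

We have $F^t=\bar F(\bar x^t)+\frac12\sum_{k\in\mathcal U}\lambda_k^t$ and $F^*=\bar F(\bar x^*)$. Apply (S4) to $u\mapsto\bar F(u\odot u)$ at $\sqrt{\bar x^*}$. The resulting bound is a scaled Łojasiewicz inequality in the sense of Chen and So (2026). With (S.11), it gives $|\bar F(\bar x^t)-F^*|\le C\sigma_t^q$ for some $q>1$ and all large $t$.

Fix $0<\eta<1/2$. By (S.3), for large $T$ each of the intervals $[(1-\eta)T,T]$ and $[T,(1+\eta)T]$ contains an index $t$ with $\sigma_t\le C/(\eta T)$. At these indices, (S.15) gives $F^t-F^*=(L+o(1))/t$, where
$$L=\frac14\sum_{k\in\mathcal U}\kappa_k=\frac14\langle\hat Y^*-\hat Y_0^*,\hat Y^*+\hat Y_0^*\rangle>0 .$$
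Since $F^t$ is monotone, the lower and upper limits of $T(F^T-F^*)$ lie in $[L/(1+\eta),L/(1-\eta)]$. Letting $\eta\to0$ proves (iii). □

### D.6. Proof of Corollary 1

The limit exists by Theorem 1(ii). The second bound in (4) excludes $p_k^*=0$, so $G^t$ is bounded and $\hat Y^*=G'P^*$ for any limit point $G'$. The first bound gives $\operatorname{rank}\hat Y^*\ge K$. Both $G'$ and $P^*$ therefore have rank $K$, and the limit is regular. The open set in Proposition 1 contains generic data, so the order $1/t$ is attained. □

## E. Proof of Theorem 3

Let $\Pi=I-\mathbf 1\mathbf 1^\top/3$ be the projection of $\mathbb R^3$ onto the plane $\mathbf 1^\perp$. Fix the constants
$$(A_1,A_2,A_3)=(15,3,1),\qquad B_k=3920\sum_{l\in\{1,2,3\}\setminus\{k\}}\frac1l .$$

### E.1. A Lemma on Triangles

Consider a triangle in $\mathbf 1^\perp$ with vertex matrix $\Xi=[\xi_1,\xi_2,\xi_3]$ and with the origin in its interior. Let $\rho_k$ be the distance from the origin to the line of the side opposite $\xi_k$, and let $n_k$ be the outer unit normal of that side. Define
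$$E(\Xi)=\sum_kA_k\|\xi_k\|^2+\sum_k\frac{B_k}{1+3\rho_k^2}.$$
Let $\Xi^\circ$ be a triangle with sides $9,12,15$ and incenter at the origin, labeled so that the tangent length from $\xi_l^\circ$ to the incircle is $3l$. Then $\rho_k^\circ=3$, $\|\xi_l^\circ\|^2=9(1+l^2)$, and $E^\circ:=E(\Xi^\circ)=3025/3$.

**Lemma 5.** *We have $E(\Xi)\ge E^\circ$, with equality only for orthogonal images of $\Xi^\circ$.*

*Proof.* Suppose that $E(\Xi)\le E^\circ$. Since $E^\circ<\min_kB_k/2$, we have $3\rho_k^2>1$ for all $k$. On this range, $E$ is a strictly convex function of the six variables
$$u_l=\log(\|\xi_l\|/\|\xi_l^\circ\|),\qquad u_k'=\log(\rho_k/3).$$
Its partial derivatives at zero are $540/l$ and $-270\sum_{l\ne k}1/l$. Summing over ordered pairs,
$$E(\Xi)-E^\circ\ge270\sum_{k\ne l}\frac{u_l-u_k'}{l}, \tag{S.16}$$
with equality only when all six variables vanish.

For $k\neq l$, the angle between $n_k$ and $\xi_l$ is $\phi_{kl}=\arccos(\rho_k/\|\xi_l\|)$. Side $k$ subtends an angle of at most $\sum_{l\ne k}\phi_{kl}$ at the origin. So $\sum_{k\ne l}\phi_{kl}\ge2\pi$, with equality for $\Xi^\circ$. The function $\phi(u)=\arccos(e^{-u})$ is concave on $[0,\infty)$ with derivative $\cot\phi$, and $\cot\phi_{kl}^\circ=1/l$. Hence
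$$0\le\sum_{k\ne l}(\phi_{kl}-\phi_{kl}^\circ)\le\sum_{k\ne l}\frac{u_l-u_k'}l .$$
Equality must therefore hold in (S.16). The origin is then the incenter, and the tangent lengths are $3,6,9$. □

For any non-degenerate triangle, put $\bar H=(\Xi+\mathbf 1\mathbf 1^\top/3)^{-1}$. Equivalently, $\Xi\bar H=\Pi$ and $\mathbf 1^\top\bar H=\mathbf 1^\top$. The columns of $\bar H$ are thus the barycentric coordinates of the columns of $\Pi$, and its row means $w_k$ are the barycentric coordinates of the origin. When the origin is interior, the rows of $\bar H$ are
$$\bar h_k=w_k(\mathbf 1-n_k/\rho_k). \tag{S.17}$$
Consequently, every $\bar p$ on the ray through $\bar h_k$ satisfies
$$3\|\bar p-\mathbf 1/3\|^2\ge\sin^2\angle(\bar h_k,\mathbf 1)=\frac1{1+3\rho_k^2}, \tag{S.18}$$
with equality only at the projection of $\mathbf 1/3$ onto the ray. For $\Xi^\circ$ and its orthogonal images in the plane, $\bar H$ is strictly positive. The projection is then $\bar h_k/\gamma_k^\circ$, with the same $\gamma_k^\circ>0$ for all images.

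### E.2. The Data and a Trapping Set

For small $0<\varepsilon\le\eta$, let $y=(1,1,1,\eta)^\top$ and $W=[\Pi,0]\in\mathbb R^{3\times4}$. Choose
$$Y=\mathbf 1y^\top+\varepsilon W,\qquad c_k=\sqrt{A_k}\,\mathbf 1\ \ (k=1,2),\qquad\mu_k=\tfrac13,$$
$$a_1=a_2=\eta^2,\qquad a_3=\varepsilon^3,\qquad b_k=3\varepsilon^2\eta^2B_k .$$
We consider points with $\Theta>0$, $s>0$, $P\ge0$ and $p_{14}=p_{24}=0$. Write $\theta_k=\tau_k(\mathbf 1+\varepsilon\xi_k)$ with $\xi_k\perp\mathbf 1$. Put $\gamma_k=s_k\tau_k$ and $H=\mathrm{diag}(\gamma)P$, with rows $h_k^\top$. In this section, a bar denotes restriction to the first three samples.

We have $R=\mathbf 1(y-H^\top\mathbf 1)^\top+\varepsilon(W-\Xi H)$, and the two terms are orthogonal. Therefore $\mathcal E=2F/(\varepsilon\eta)^2$ equals
$$\begin{aligned}
\mathcal E={}&\frac{3\|y-H^\top\mathbf 1\|^2}{\varepsilon^2\eta^2}+\frac3{\varepsilon^2}\sum_{k\le2}(\tau_k-\sqrt{A_k})^2+\frac{\varepsilon\|\theta_3\|^2}{\eta^2}\\
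&+\frac{\|W-\Xi H\|^2}{\eta^2}+\sum_{k\le2}\tau_k^2\|\xi_k\|^2+3\sum_kB_k\|p_k-\mathbf 1/3\|^2 .
\end{aligned}\tag{S.19}$$
Let $E^\dagger=E^\circ+\sum_kB_k/3$. Let $J$ be the skew-symmetric matrix with $Ju=\mathbf 1\times u$, and put
$$\chi=g_3^\top J\hat Yp_3=\varepsilon^2\,\xi_3^\top J\,\Xi Hh_3 .$$

**Lemma 6.** *There are $\eta_0>0$ and $C_0$ such that the following holds for $0<\varepsilon\le\eta\le\eta_0$. At every point with $\mathcal E\le E^\dagger$, all entries of $G$, $\theta_1$, $\theta_2$ and $\bar P$ lie in $[1/C_0,C_0]$, and*
$$\|\bar P^{-1}\|\le C_0,\qquad|\chi|\ge\varepsilon^2/C_0 .$$

*Proof.* Take any sequence of such points with $\eta\to0$. By (S.19), $H^\top\mathbf 1=y+O(\varepsilon\eta)$. So $H$ is bounded and $H_{34}=\eta(1+o(1))$. The fourth column of $W-\Xi H$ therefore contributes $(1+o(1))\|\xi_3\|^2$ to $\mathcal E$. Also $\tau_k\to\sqrt{A_k}$ for $k\le2$, the matrices $\Xi$ and $P$ are bounded, and $\Xi\bar H\to\Pi$.

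Pass to a subsequence along which $(\Xi,H,P)$ converges. In the limit, $(\Xi+\mathbf 1\mathbf 1^\top/3)\bar H=I$. So $\bar H\ge0$ is invertible, and $\Xi$ is a triangle with the origin in its interior. Along the subsequence, $\gamma_3=\|\bar h_3\|/\|\bar p_3\|$ stays away from zero, and thus $p_{34}\to0$. The limit therefore satisfies
$$\sum_kA_k\|\xi_k\|^2+3\sum_kB_k\|\bar p_k-\mathbf 1/3\|^2\le E^\circ .$$
By (S.18) and Lemma 5, the limiting $\Xi$ is an orthogonal image of $\Xi^\circ$, and $\gamma\to\gamma^\circ$. Hence $G\to\mathbf 1\gamma^{\circ\top}$, and the limiting $\bar P$ is positive and invertible. By (S.17),
$$\chi/\varepsilon^2\to-(w_3/3)\,\xi_3^\top Jn_3 .$$
This is non-zero. Indeed, $\xi_3$ lies along an angle bisector and $n_3$ is parallel to the altitude from the same vertex, and these directions differ in a scalene triangle.

If the lemma failed, we could choose a sequence with $\eta\to0$ violating the bounds with constants tending to infinity. The subsequence just constructed rules this out. □

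### E.3. Entering the Trapping Set

Fix a small $\eta$. Let $H^\circ=[\bar H^\circ,(0,0,\eta)^\top]$, and start the algorithm from
$$\theta_k^0=\sqrt{A_k}\,\mathbf 1,\qquad s_k^0=\gamma_k^\circ/\sqrt{A_k}\quad(k=1,2,3),\qquad P^0=\mathrm{diag}(\gamma^\circ)^{-1}H^\circ .$$
Assumption 1 holds. Let $\Psi(\Xi)$ be the second line of (S.19), evaluated at $H^\circ$, $P^0$ and $\tau_k=\sqrt{A_k}$. For small $\eta$,
$$\Psi(\Xi^\circ)=E^\circ+\frac{B_1+B_2}3+3B_3\Big(\frac\eta{\gamma_3^\circ}-\frac13\Big)^2<E^\dagger .$$
Put $M=H^\circ H^{\circ\top}+\eta^2\mathrm{diag}(A_1,A_2,0)$, and define
$$\tilde\Xi^0=0,\qquad\tilde\Xi^{t+1}=\tilde\Xi^t+(WH^{\circ\top}-\tilde\Xi^tM)\,\mathrm{diag}(M\mathbf 1)^{-1}.$$
We claim that, for each fixed $t$ and as $\varepsilon\to0$, the quantities $P^t,s^t,\tau^t$ are within $O(\varepsilon^2)$ of their initial values, and $\Xi^t=\tilde\Xi^t+O(\varepsilon)$.

Assume the claim at time $t$. Then $R=\varepsilon(W-\tilde\Xi^tH^\circ)+O(\varepsilon^2)$. In the $\Theta$-step,
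$$\omega_{jk}=(M\mathbf 1)_k+O(\varepsilon),\qquad-\Gamma^\theta_{jk}=\varepsilon(WH^{\circ\top}-\tilde\Xi^tM)_{jk}+O(\varepsilon^2).$$
Hence $\delta_{jk}=\varepsilon(\Delta\tilde\Xi^t)_{jk}+O(\varepsilon^2)$. The columns of $\Delta\tilde\Xi^t$ are orthogonal to $\mathbf 1$, which gives the claim for $\tau^{t+1}$ and $\Xi^{t+1}$.

In the $P$-step and the $s$-step, $g_k^\top R=O(\varepsilon^2)$, because $\mathbf 1^\top(W-\tilde\Xi^{t+1}H^\circ)=0$. Also $b_k=O(\varepsilon^2)$, and the denominators have positive limits. All multipliers in these two steps are thus $1+O(\varepsilon^2)$, which completes the induction.

Since $0\prec M\preceq\mathrm{diag}(M\mathbf 1)$, the sequence $\tilde\Xi^t$ converges to $WH^{\circ\top}M^{-1}$, the minimizer of $\Psi$. Choose $T$ with $\Psi(\tilde\Xi^T)<E^\dagger$. By the claim, $\mathcal E^T\to\Psi(\tilde\Xi^T)$ as $\varepsilon\to0$. Fix $\varepsilon\le\eta$ with $\mathcal E^T<E^\dagger$.

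This strict inequality survives the perturbations allowed in Theorem 3. By monotonicity, Lemma 6 applies to every iterate with $t\ge T$.

### E.4. Convergence Is Impossible

Suppose that $P^t\to P^*$. We first show that $(\Theta^t,G^t)$ converges too.

At any of its limit points we have $\Gamma=0$. By (S.1), $\theta_3=0$ and $\theta_k=\varphi_kg_k$ for $k\le2$, where $\varphi_k=\langle g_k,c_k\rangle/\|g_k\|^2$. The equations $\Gamma^\theta=0$ become
$$(Y-GP^*)P^{*\top}=\eta^2\big[\varphi_1(\varphi_1g_1-c_1),\ \varphi_2(\varphi_2g_2-c_2),\ 0\big].$$
The bracket is Lipschitz in $G$ on $[1/C_0,C_0]^{3\times3}$, with a constant independent of $\eta$ and $\varepsilon$. Moreover, $P^*P^{*\top}\succeq C_0^{-2}I$. If $\eta$ was chosen small enough, the equation has at most one solution in this box. So $(\Theta^t,P^t,\hat Y^t)$ converges to a regular limit with $G^*>0$ and $\chi^*\ne0$.

We now use the symmetry. Such identities are familiar from the study of conservation laws in learning dynamics (Kunin et al., 2021). Let $J'=\mathrm{diag}(J,0)\in\mathbb R^{4\times4}$. We have $JY=YJ'$, $Jc_k=0$ and $J'\mathbf 1=0$. Thus $F$ is invariant under $\theta_k\mapsto e^{uJ}\theta_k$, $p_k\mapsto e^{uJ'}p_k$. Differentiating at $u=0$ gives, at every point,
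$$\sum_k\langle J\theta_k,\nabla_{\theta_k}F\rangle+\sum_k\langle J'p_k,\nabla_{p_k}F\rangle=0. \tag{S.20}$$

Evaluate (S.20) between the $\Theta$-step and the $P$-step of iteration $t$. The second sum involves only samples $i\le3$, for which $p_{ki}^*>0$. There $\partial F/\partial p_{ki}=-(D_{ki}/p_{ki}^t)\Delta p_{ki}^t$, a convergent coefficient times $\Delta p_{ki}^t$. So the second sum is negligible.

For the first sum, let $\delta_k=(\delta_{jk})_j$ be the relative change of $\theta_k$. Since $F$ is quadratic in $\Theta$, its gradient after the $\Theta$-step is
$$\nabla_{\theta_k}F=s_k^t\Big[\sum_l\langle p_l^t,p_k^t\rangle\,g_l^t\odot\delta_l-(\hat Y^tp_k^t)\odot\delta_k\Big].$$
As $s_k^t\theta_k^{t+1}\to g_k^*$, the first sum is a linear form in the $\delta_{jk}=O(\sigma_t)$ with convergent coefficients. For $k\le2$ we have $\delta_{jk}\approx0$, because $\theta_{jk}^t$ has a positive limit. By (S.7), $\delta_{j3}\approx-\Delta v_3^t$. Hence (S.20) gives
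$$0\approx-\Delta v_3^t\Big[\sum_k\langle p_3^*,p_k^*\rangle\langle Jg_k^*,g_3^*\rangle-\langle Jg_3^*,\hat Y^*p_3^*\rangle\Big]=-2\chi^*\Delta v_3^t .$$
Summing, $\chi^*\log s_3^t=o(\log t)$. But Theorem 2(ii) gives $\log s_3^t\sim\frac12\log t$, and $\chi^*\ne0$. This contradiction shows that $P^t$ does not converge. □
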